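\documentclass[]{revtex4-2}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Binarizations and an Infinite Hierarchy of Bound Secrecy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent \textbf{Abstract}:
A distribution has bound secrecy if its intrinsic information is positive and its secret-key rate is $0$.
A long-standing approach to bound secrecy seeks a distribution whose intrinsic information vanishes whenever Alice and Bob both binarize their data, however many copies they use.
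We prove that such distributions exist.
For every $n\geq5$ we give an explicit distribution, with ranges of sizes $n$, $2$, and $2n+1$, which has positive intrinsic information and loses all of it under every public-discussion protocol with fewer than $n$ possible output pairs, on any number of copies.
We then show that one copy of any finite distribution with positive intrinsic information can be turned into a distribution of this kind, for any prescribed bound on the number of output pairs.
It follows that there is no weakest finite secret correlation.
Finally, we show that every finite partial order is realized by convertibility among finite distributions with bound secrecy, even when unlimited copies, postselection, and vanishing error are allowed.
With countable ranges, every countable partial order is realized.
\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Two parties, Alice and Bob, who observe correlated random variables can sometimes agree on a secret key by talking over a public channel, even though an eavesdropper Eve hears the whole conversation and holds a correlated variable of her own \cite{Maurer93, AC93}. A necessary condition is that Eve cannot process her variable so as to make theirs conditionally independent. This condition is measured by the \textit{intrinsic information} \cite{MW99}. Gisin and Wolf conjectured that it is not sufficient \cite{GW00}. In other words, there should be correlations that take secrecy to create but yield no key. This phenomenon is called \textit{bound secrecy}, or bound information.

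The conjecture was modeled on bound entanglement, which has a simple description in terms of small systems. An entangled state is bound exactly when no number of copies of it can be locally projected to an entangled pair of qubits \cite{HHH98}. The classical counterpart of such a projection is a \textit{binarization}, a channel with two outputs. Gisin, Renner, and Wolf found a distribution whose intrinsic information vanishes under all binarizations of one copy, and offered it as a candidate for bound secrecy \cite{GRW02}. Khesin, Tung, and Vedula developed this idea into a program \cite{KTV23}: find a distribution with positive intrinsic information such that, for every $N$ and all binarizations of $X^N$ and $Y^N$, Eve can make the two bits independent. They gave an explicit channel for $N=1$ and showed that natural extensions of it already fail for $N=2$.

Pauwels, Gisin, and Renner have recently proved that bound secrecy exists, by a different route \cite{PGR26}. They also showed that the candidate of \cite{GRW02} has a positive secret-key rate. In their example $X$ and $Y$ are bits, so its intrinsic information survives the identity binarization. The same holds for the variables $X$ and $Y$ in the examples with a quantum eavesdropper in \cite{SBE26}. These results leave the question behind the binarization program open. It could still be that every secret correlation can be concentrated into two bits, given enough copies. More generally, it was not known whether bound secrecy is essentially one resource or many.

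In this paper, we answer both questions. We call a distribution \textit{$k$-bound} if its intrinsic information is positive, but Eve can make the outputs independent after any protocol, on any number of copies, which has at most $k$ possible output pairs for each transcript. Binarizations have four output pairs. We prove the following.
\begin{itemize}
\item For every $n\geq5$ there is an explicit $(n-1)$-bound distribution with ranges of sizes $n$, $2$, and $2n+1$ (Theorem \ref{main}). The case $n=5$ achieves the goal of the binarization program, even against interactive protocols.
\item For every $k\geq4$, one copy of any finite distribution with positive intrinsic information can be turned into a $k$-bound distribution (Theorem \ref{below}). Hence every such distribution lies strictly above another one, and there is no weakest finite secret correlation.
\item Convertibility among $k$-bound distributions contains the inclusion order on the nonempty sets of positive integers, with finite sets represented by finite distributions (Theorem \ref{poset}). In particular, there are infinitely many mutually inconvertible distributions with bound secrecy on one fixed triple of finite ranges.
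\end{itemize}
By contrast, all finite distributions with a positive secret-key rate can be converted into one another. Our distributions are new ones, and our results restrict the outputs of both parties. We do not settle the conjectures of \cite{KTV23} for the two particular candidates considered there.

Our method builds on several earlier ideas. Comparing Eve with a fictitious variable that decouples $X$ from $Y$ is due to Gohari and Anantharam \cite{GA10} and to Gohari, G\"unl\"u, and Kramer \cite{GGK20}. In \cite{GGK20, PGR26} the comparison is the less-noisy order \cite{KM77}, which bounds Eve's information but does not give her a channel. We use instead a comparison by exact simulation in low dimension. It is a relative of Blackwell's comparison by $k$-decision problems \cite{Blackwell53, BR14}, and it passes to many copies by the usual argument of replacing one copy at a time. A different criterion for extending a one-copy test to many copies appears in \cite{MasWin10}. We also use the observation of \cite{PGR26} that the decoupling variable is forced when Eve's conditional distributions lie in the span of suitable product distributions. The main new ingredient is a list of vectors which Eve cannot sort into the $n$ coordinate directions, but can sort as soon as one suitable direction is ignored.

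The outline of this paper is as follows. In Section \ref{background}, we give the definitions and the results that we use. In Section \ref{mainresult}, we construct the explicit distributions, and in Section \ref{implications} we discuss their consequences. In Section \ref{weakest}, we find $k$-bound secrecy below every finite secret correlation. In Section \ref{family}, we construct the family of inconvertible distributions.

\section{Background}
\label{background}

Alice, Bob, and Eve receive independent copies of $X$, $Y$, and $Z$, drawn from a distribution $P_{XYZ}$. All ranges are finite or countable, and we call the distribution \textit{finite} if all three are finite. We write $[n]=\{1,\dots,n\}$, $e_j$ for the standard basis vectors, and $\one$ for the vector of ones. The sum of the entries of a matrix $W$ is denoted $|W|$.

In a \textit{protocol} on $N$ copies, Alice and Bob use private randomness and exchange finitely many public messages from countable sets. These form the transcript $C$. Each party then computes an output, $\overline X$ or $\overline Y$, from their own data and $C$. Eve's \textit{view} is $(Z^N,C)$.

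\begin{definition}[\cite{Maurer93}]
The \textit{secret-key rate} $S(X:Y||Z)$ is the supremum of the rates, in bits per copy, at which protocols can produce a common uniform key independent of Eve's view, up to an error in trace distance that tends to $0$.
\end{definition}

For finite distributions, the usual entropic definitions give the same number \cite{MW00}.

\begin{definition}[\cite{MW99}]
The \textit{intrinsic information} is
\[ I(X:Y\downarrow Z):=\inf_{P_{\overline Z|Z}} I(X:Y|\overline Z). \]
A distribution has \textit{bound secrecy} if $S(X:Y||Z)=0<I(X:Y\downarrow Z)$.
\end{definition}

The intrinsic information is a lower bound on the rate of secret bits needed to create the distribution \cite{RW03}. We use the following fact about it.

\begin{theorem}[\cite{CRW03}]
\label{attained}
For a finite distribution, the infimum defining $I(X:Y\downarrow Z)$ is attained by a channel with finitely many outputs.
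\end{theorem}

It is convenient to describe a distribution by its \textit{slices}, the matrices $p_z=(P_{XYZ}(x,y,z))_{x,y}$. We collect them in a list $\mathbf p=(p_z)_z$ and often omit a common normalizing factor. We also consider absolutely summable lists of vectors or matrices with entries of either sign.

\begin{definition}
For two lists, we write $\mathbf p\succeq\mathbf q$ if there is a channel $w$ such that $q_i=\sum_z w(i|z)\,p_z$ for all $i$. A list of matrices is \textit{separable} if $\mathbf p\succeq\mathbf r$ for some list $\mathbf r$ of matrices of rank at most one.
\end{definition}

Thus $\mathbf p\succeq \mathbf q$ means that $\mathbf q$ arises by splitting the members of $\mathbf p$ into nonnegative portions and regrouping them. The relation is transitive and preserves the sum of a list. It is also preserved by concatenating lists and by applying a linear map $L$ to every member, which we write $L\mathbf p$. Let $\varphi$ be a \textit{sublinear} function, meaning convex and positively homogeneous, and put $\varphi(\mathbf p):=\sum_z\varphi(p_z)$. Then
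\begin{equation}
\label{mono}
\mathbf p\succeq\mathbf q\implies\varphi(\mathbf p)\geq\varphi(\mathbf q).
\end{equation}

A nonzero slice has rank one exactly when $X$ and $Y$ are independent given the corresponding value of $Z$. By Theorem \ref{attained}, a finite distribution has intrinsic information $0$ if and only if its list of slices is separable.

The probability that a protocol produces the transcript $c$ and the outputs $(a,b)$ on the inputs $(x^N,y^N)$ is a product of factors, each depending on the data of one party. It therefore has the form $F_c(a,x^N)G_c(b,y^N)$ with $F_c,G_c\geq0$. The slices of the output are
\begin{equation}
\label{rect}
o_{z^N,c}=F_c\,(p_{z_1}\otimes\dots\otimes p_{z_N})\,G_c^{T}.
\end{equation}

\begin{definition}
A protocol has \textit{width at most $k$} if, for each transcript $c$, at most $k$ output pairs $(a,b)$ have positive probability together with $c$. A distribution is \textit{$k$-bound} if $I(X:Y\downarrow Z)>0$ and, for every $N$, every protocol of width at most $k$ on $N$ copies, and every transcript $c$, the list $(o_{z^N,c})_{z^N}$ is separable.
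\end{definition}

For a $k$-bound distribution, Eve can process her view after any such protocol into a variable $\overline Z$ with $(\overline X\indep\overline Y)|\overline ZC$. The width places no limit on the communication, and a decision to abort can be part of the transcript. A pair of binarizations is a protocol of width at most $4$ with no messages.

Finally, we compare distributions using a generous notion of conversion, in which the rate and the success probability may be arbitrarily small.

\begin{definition}
\label{convert}
We say that $P$ is \textit{convertible} to $Q$, written $P\to Q$, if for every $\delta>0$ there are a protocol on some number of copies of $P$ and a set of accepted transcripts of positive probability with the following property. Conditioned on acceptance, the outputs and Eve's view are within trace distance $\delta$ of a distribution obtained from $Q$ by passing Eve's variable through a channel.
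\end{definition}

As in the definition of formation in \cite{RW03}, the last clause says that Eve learns no more than $Q$ allows her to know. A distribution with a positive secret-key rate is convertible to every finite distribution, since Alice and Bob can use a key to sample their outputs in private.

\section{Bound Secrecy That No Binarization Preserves}
\label{mainresult}

Our first result is the following.

\begin{theorem}
\label{main}
For every $n\geq5$, the distribution $P^{(n)}$ defined in (\ref{Pn}) below has ranges of sizes $n$, $2$, and $2n+1$, is $(n-1)$-bound, and has secret-key rate $0$. In particular, its intrinsic information is positive, while
\[ \forall N,\ \forall\,\overline{X^N},\overline{Y^N},\ \exists\,\overline{Z^N}\text{ such that }(\overline{X^N}\indep\overline{Y^N})|\overline{Z^N}, \]
where the channels processing $X^N$ and $Y^N$ are binarizations.
\end{theorem}

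The difficulty met in \cite{KTV23} is that a channel which works for one copy gives no evident channel for two. We avoid it by asking for more from one copy. Call a linear map \textit{positive} if it sends matrices with nonnegative entries to vectors with nonnegative entries.

\begin{definition}
A finite list $\mathbf p$ of nonnegative matrices is \textit{$k$-erasable} if there is a finite list $\mathbf r$ of nonnegative matrices of rank at most one, with the same sum as $\mathbf p$, such that $L\mathbf p\succeq L\mathbf r$ for every positive linear map $L$ into $\R^k$.
\end{definition}

The channel may depend on $L$, but the list $\mathbf r$ may not. This is what allows many copies to be treated one at a time.

\begin{lemma}
\label{tensor}
Suppose Alice and Bob run a protocol of width at most $k$ on independent samples from distributions whose lists $\mathbf p^1,\dots,\mathbf p^N$ are $k$-erasable. Then, for each transcript, the list of output slices is separable.
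\end{lemma}

\begin{proof}
Let $\mathbf r^1,\dots,\mathbf r^N$ be the corresponding lists of rank at most one. Write $\mathbf p\otimes\mathbf q$ for the list of all Kronecker products $p_z\otimes q_{z'}$. We first show that, for every positive $L$ into $\R^k$,
\begin{equation}
\label{hybrid}
L(\mathbf p^1\otimes\dots\otimes\mathbf p^N)\succeq L(\mathbf r^1\otimes\dots\otimes\mathbf r^N).
\end{equation}
Fix $m\in[N]$, a member $U$ of $\mathbf r^1\otimes\dots\otimes\mathbf r^{m-1}$, and a member $V$ of $\mathbf p^{m+1}\otimes\dots\otimes\mathbf p^N$. Since $U$ and $V$ are nonnegative, the map $W\mapsto L(U\otimes W\otimes V)$ is positive. Hence $L(U\otimes\mathbf p^m\otimes V)\succeq L(U\otimes\mathbf r^m\otimes V)$. Concatenating over all $U$ and $V$ replaces $\mathbf p^m$ by $\mathbf r^m$. Doing this for $m=1,\dots,N$ proves (\ref{hybrid}).

Now fix a transcript $c$, and let $L(W)$ consist of the entries of $F_cWG_c^T$ at the output pairs that are possible with $c$. There are at most $k$ of them, and we pad with zeros if necessary. All other entries vanish on the members of $\mathbf p^1\otimes\dots\otimes\mathbf p^N$. They also vanish on the members of $\mathbf r^1\otimes\dots\otimes\mathbf r^N$, which are nonnegative and have the same sum. By (\ref{rect}) and (\ref{hybrid}), Eve can process the output slices into the matrices $F_c(r^1_{j_1}\otimes\dots\otimes r^N_{j_N})G_c^T$. Each of these has rank at most one.
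\end{proof}

\begin{lemma}
\label{zerokey}
A $k$-bound distribution with $k\geq4$ has secret-key rate $0$.
\end{lemma}

\begin{proof}
Otherwise some protocol produces bits $\overline X,\overline Y$ within trace distance $\delta<1/4$ of a common uniform bit independent of Eve's view. This protocol has width at most $4$, so Eve can obtain a variable given which the bits are independent. She samples $Y'$ from the conditional distribution of $\overline Y$ given this variable. Then $(\overline X,Y')$ has the same distribution as $(\overline X,\overline Y)$, so she guesses $\overline X$ with probability at least $1-\delta$. But no guess succeeds with probability above $1/2+\delta$, a contradiction.
\end{proof}

We next introduce the main ingredient. Let $n\geq5$ and $M:=n^4+n$. Let $\mathbf t$ be the following list of $2n+1$ vectors in $\R^n$, where $j$ and $l$ range over $[n]$.
\begin{center}
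\begin{tabular}{|c||c|c|}
\hline
$z$ & $t_z$ & largest entry of $t_z$\\
\hline\hline
$0$ & $(n^2+1)\one$ & $n^2+1$\\ \hline
$-l$ & $n(n-1)(\one-e_l)$ & $n(n-1)$\\ \hline
$+j$ & $n^4e_j-n(n-1)\one$ & $n^4-n(n-1)$\\ \hline
\end{tabular}
\end{center}
Informally, these vectors describe Eve's knowledge of a hidden index in $[n]$. The value $0$ tells her nothing, and $-l$ excludes $l$. The value $+j$ points to $j$ with more than certainty, since $t_{+j}$ has negative entries.

\begin{lemma}
\label{gadget}
The list $\mathbf t$ has the following properties.
\begin{enumerate}
\item[(a)] We have $\sum_zt_z=(M+1)\one$ and $\sum_z\max_j(t_z)_j=nM+1$.
\item[(b)] We have $\mathbf t\succeq(Me_1,\dots,Me_n,\one)$.
\item[(c)] If $u\in\R^n$ has both a positive and a negative entry, then $\mathbf t\succeq\big((M+1)e_j-s_ju\big)_{j\in[n]}$ for some real numbers $s_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
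Part (a) follows by adding the rows of the table. For (b), give output $j$ the vector $t_{+j}$, the portion $n\one$ of $t_0$, and the portion $n(\one-e_l)$ of $t_{-l}$ for each $l\neq j$. Its total is
\begin{equation}
\label{base}
t_{+j}+n\one+\sum_{l\neq j}n(\one-e_l)=Me_j.
\end{equation}
Everything has been used except for the portion $\one$ of $t_0$.

For (c), let $u_a>0$ be the largest entry of $u$ and $u_b<0$ the smallest. Rescale $u$ so that $u_a-u_b=n-1$. Put $s_a=1$, $s_b=-1$, and $s_j=0$ otherwise. Define
\[ h_{jl}:=1-s_j(u_j-u_l)\quad(l\neq j),\qquad g_j:=1-s_ju_j-\sum_{l\neq j}h_{jl}. \]
Comparing coordinates gives
\begin{equation}
\label{extra}
g_j\one+\sum_{l\neq j}h_{jl}(\one-e_l)=e_j-s_ju.
\end{equation}
Since $\sum_js_j=0$ and $\sum_js_ju_j=n-1$, we have $\sum_{j\neq l}h_{jl}=0$ for each $l$, and then $\sum_jg_j=1$.

We claim that $h_{jl}$ and $g_j$ are at least $2-n$. The first bound holds because $0\leq s_j(u_j-u_l)\leq n-1$. For the second, write
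\[ g_j=2-n-s_ju_j+\sum_{l\neq j}s_j(u_j-u_l). \]
If $s_j=0$, this equals $2-n$. If $s_j\neq0$, the last sum is at least $n-1$, while $s_ju_j\leq n-1$ because $u$ has entries of both signs.

Now give output $j$ the vector $t_{+j}$, the portion $(n+g_j)\one$ of $t_0$, and the portion $(n+h_{jl})(\one-e_l)$ of $t_{-l}$ for each $l\neq j$. These portions are nonnegative and use up $t_0$ and every $t_{-l}$ exactly. By (\ref{base}) and (\ref{extra}), output $j$ receives $(M+1)e_j-s_ju$.
\end{proof}

To turn these vectors into slices, we give Alice and Bob independent noisy observations of the hidden index. For $j,x\in[n]$ and $y\in\{0,1\}$, let
\[ R_j(x,y):=(1+\delta_{xj})\,b_j(y),\qquad b_j(0):=j,\quad b_j(1):=n+1-j, \]
where $\delta_{xj}$ is the Kronecker delta. Each $R_j$ is an $n\times2$ matrix of rank one with positive entries, and $|R_j|=(n+1)^2$. For $v\in\R^n$, put $R(v):=\sum_jv_jR_j$.

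\begin{lemma}
\label{rigid}
The map $R$ is injective, and $R(v)$ has rank at most one if and only if $v$ has at most one nonzero entry.
\end{lemma}

\begin{proof}
We have $R(v)=(\mathrm{Id}+\one\one^T)\diag(v)B$, where $B$ has rows $b_1,\dots,b_n$. The first factor is invertible. The rows of $\diag(v)B$ are $v_jb_j$, and no two of the vectors $b_j$ are parallel. Both claims follow.
\end{proof}

We define
\begin{equation}
\label{Pn}
P^{(n)}(x,y,z):=\frac{R(t_z)(x,y)}{(M+1)\,n\,(n+1)^2}.
\end{equation}
The entries of $R(\one)$ are at most $n(n+3)/2$, so those of $R(t_{+j})$ are at least $n^4-n^2(n-1)(n+3)/2>0$. The other slices are clearly positive, and Lemma \ref{gadget}(a) gives the normalization. We now prove Theorem \ref{main}.

\begin{proof}
Suppose first that $R\mathbf t$ is separable. By Lemma \ref{rigid}, we have $\mathbf t\succeq(v_i)_i$, where each $v_i$ is a multiple $\mu_ie_{j(i)}$ of a basis vector. Here $\mu_i\geq0$, because $R(v_i)$ is a nonnegative matrix. Since $\sum_iv_i=(M+1)\one$, applying (\ref{mono}) to the largest entry gives
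\[ nM+1\geq\sum_i\mu_i=n(M+1). \]
This is false, so the intrinsic information is positive.

Next we show that $R\mathbf t$ is $(n-1)$-erasable, with $\mathbf r=((M+1)R_j)_j$. Let $L$ be a positive map into $\R^{n-1}$, which we may assume to be nonzero. By counting dimensions, there is a vector $u\neq0$ with $LR(u)=0$. As $R_j$ has positive entries, each $L(R_j)$ is nonnegative and nonzero. Hence $u$ has entries of both signs. Lemma \ref{gadget}(c) now gives
\[ LR\mathbf t\succeq\big(LR((M+1)e_j-s_ju)\big)_j=L\mathbf r. \]
By Lemma \ref{tensor}, $P^{(n)}$ is $(n-1)$-bound. Since $n-1\geq4$, Lemma \ref{zerokey} shows that its secret-key rate is $0$.
\end{proof}

\section{Implications and Extensions}
\label{implications}

The distribution $P^{(n)}$ is $(n-1)$-bound but not $2n$-bound, since Alice and Bob can simply output one copy. The classes of $k$-bound distributions therefore decrease strictly infinitely often as $k$ grows, and no finite distribution belongs to all of them. The example of \cite{PGR26} has bound secrecy but is not $4$-bound, so it lies outside all the classes with $k\geq4$. The following lemma shows that this hierarchy is an obstruction to conversion.

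\begin{lemma}
\label{noconvert}
Let $P$ be a finite distribution with positive intrinsic information, in which $X$ and $Y$ have ranges $\mathcal X$ and $\mathcal Y$. If $Q$ is $k$-bound and $k\geq|\mathcal X||\mathcal Y|$, then $Q\not\to P$.
\end{lemma}

\begin{proof}
Suppose $Q\to P$, and take a protocol with error $\delta$. We may let its outputs be constant on rejected transcripts, so that its width is at most $k$. Conditioned on acceptance, some channel acting on Eve's view makes the outputs independent. Apply the same channel to the processed version of $P$ in Definition \ref{convert}. We obtain a variable $\overline Z$, generated from the $Z$ of $P$, such that $XY\overline Z$ is within $\delta$ of a distribution with conditional mutual information $0$. For fixed $\mathcal X$ and $\mathcal Y$, conditional mutual information is uniformly continuous in trace distance, whatever the range of the conditioning variable \cite{AF04}. Letting $\delta\to0$ shows that $P$ has intrinsic information $0$, a contradiction.
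\end{proof}

\begin{corollary}
For every finite collection of finite distributions with positive intrinsic information, there is a finite distribution with positive intrinsic information that is convertible to none of them.
\end{corollary}

\begin{proof}
Take $P^{(n)}$ with $n$ large, and apply Lemma \ref{noconvert}.
\end{proof}

\begin{remark}
Theorem \ref{main} is exactly sharp if outputs are measured by dimension. The slices of $P^{(n)}$ span a space of dimension $n$. Suppose the output slices for some transcript span a space of dimension less than $n$, with no restriction on the number of output pairs. This space contains the matrices $F_c(R_{j_1}\otimes\dots\otimes R_{j_N})G_c^T$, because $\mathbf t$ spans $\R^n$. Its elements are determined by at most $n-1$ of their entries. Applying (\ref{hybrid}) to those entries shows that the output slices are separable.
\end{remark}

\begin{remark}
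A $k$-bound distribution can have arbitrarily large intrinsic information. Indeed, $m$ copies of a $k$-bound distribution again form a $k$-bound distribution, with at least $m$ times the intrinsic information. This follows by induction from
\[ I(X_1X_2:Y_1Y_2|\overline Z)\geq I(X_1:Y_1|\overline Z)+I(X_2:Y_2|\overline ZX_1Y_1). \]
For independent triples, the two conditioning variables on the right can be generated from $Z_1$ and $Z_2$, respectively.
\end{remark}

\section{There Is No Weakest Secret Correlation}
\label{weakest}

The distributions $P^{(n)}$ were designed for the purpose. We now show that the same behavior can be reached from every finite secret correlation, including the example of \cite{PGR26} and both candidates studied in \cite{KTV23}.

\begin{theorem}
\label{below}
Let $P$ be a finite distribution with positive intrinsic information, and let $k\geq4$. There is a finite $k$-bound distribution $Q$ such that $P\to Q$. The conversion uses one copy of $P$, accepts every transcript, and has no error.
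\end{theorem}

The idea is as follows. Eve could erase the correlation in $P$ if it were mixed with enough samples in which she knows both $X$ and $Y$. We supply such samples, but attach to the sample $w$ a debt $-e_w$, which she must pay from the list $\mathbf t$ in order to use it. By Lemma \ref{gadget}(b), she can pay all the debts together, which turns out to be useless. By Lemma \ref{gadget}(c), she can pay them separately once the output is small.

Let $p_z$ be the slices of $P$, normalized to have total probability $1$, with zero slices omitted. Add a new symbol $*$ to each of the ranges $\mathcal X$ and $\mathcal Y$, and put
\[ \Omega:=(\mathcal X\cup\{*\})\times(\mathcal Y\cup\{*\}),\qquad n:=|\Omega|. \]
By first padding $\mathcal X$ with symbols of probability $0$, we may assume that $n>k$. We identify $\Omega$ with $[n]$ and regard each $p_z$ as a matrix on $\Omega$ whose row $*$ and column $*$ are zero. For $w\in\Omega$, let $E_w$ be the matrix with a single $1$ at $w$, and let $E:=\sum_wE_w$ be the matrix of ones.

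For a matrix $V$ on $\Omega$ and $v\in\R^n$, write $V\oplus v$ for the block-diagonal matrix with blocks $V$ and $\diag(v)$. Let $\mathbf q$ be the concatenation of the three lists
\begin{equation}
\label{qlist}
(p_z\oplus0)_z,\qquad\big(2E_w\oplus(-e_w)\big)_{w\in\Omega},\qquad 0\oplus\mathbf t.
\end{equation}
Some members of $\mathbf q$ have negative entries, but every member $W$ has $|W|>0$. For $\theta>0$, define
\[ T(W):=(\mathrm{Id}+\theta\one\one^T)\,W\,(\mathrm{Id}+\theta\one\one^T), \]
with outer factors of the appropriate sizes. Every entry of $T(W)$ is $\theta^2|W|+O(\theta)$ as $\theta\to\infty$. We fix $\theta$ so large that all members of $T\mathbf q$ have positive entries, and let $Q$ be the distribution with slices proportional to $T\mathbf q$. The outer factors are invertible, so $T$ preserves rank. They are also multiples of stochastic matrices, so up to a constant $T$ is the action of two local channels.

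\begin{lemma}
\label{make}
Alice and Bob can produce $Q$ from one copy of $P$, with no error and no postselection.
\end{lemma}

\begin{proof}
By Lemma \ref{gadget}(b), the third list in (\ref{qlist}) can be processed into the matrices $0\oplus Me_j$ and $0\oplus\one$. Merging the last of these with the whole second list gives $2E\oplus0$. Therefore
\[ \mathbf q\succeq\big((p_z\oplus0)_z,\ 2E\oplus0,\ (0\oplus Me_j)_j\big). \]
Apart from the slices of $P$, the members on the right are nonnegative and have rank one. Alice and Bob use a public coin, with the corresponding weights, to decide whether to take their copy of $P$ or to sample one of these product distributions. They then apply the local channels in $T$. In the second case the unused copy of $Z$ is independent of everything else. So Eve's view can be generated from her variable in $Q$.
\end{proof}

\begin{lemma}
\label{locked}
The distribution $Q$ has positive intrinsic information.
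\end{lemma}

\begin{proof}
Otherwise, since $T$ preserves rank, some channel processes $\mathbf q$ into matrices of rank at most one. Its $i$th output has the form
\[ \Big(V_i+2\sum_w\lambda_i(w)E_w\Big)\oplus(v_i-\lambda_i). \]
Here $(p_z)_z\succeq(V_i)_i$ and $\mathbf t\succeq(v_i)_i$, while the vectors $\lambda_i\in[0,1]^n$ satisfy $\sum_i\lambda_i=\one$.

A block-diagonal matrix of rank at most one has at most one nonzero block. If the first block is nonzero, then $v_i=\lambda_i$. If it is zero, then $\lambda_i=0$ and $v_i$ is a multiple of a basis vector. This multiple is nonnegative, because every $t_z$ has a positive sum of entries. In both cases
\[ v_i=\lambda_i+\mu_ie_{j(i)},\qquad\mu_i\geq0, \]
where $\lambda_i=0$ or $\mu_i=0$. From $\sum_iv_i=(M+1)\one$ we get $\sum_i\mu_i=nM$. Lemma \ref{gadget}(a) and (\ref{mono}) then give
\[ nM+1\geq\sum_i\max_j(v_i)_j=nM+\sum_i\max_w\lambda_i(w). \]
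But $\sum_i\lambda_i(w)=1$ for every $w$. It follows that each $\lambda_i$ is a constant vector, say $c_i\one$.

Thus $V_i+2c_iE$ has rank at most one. If $c_i=0$, so does $V_i$. If $c_i>0$, its minor on the rows $x,*$ and the columns $y,*$ equals $2c_iV_i(x,y)$, so $V_i=0$. Hence $(p_z)_z$ is separable, contrary to the assumption on $P$.
\end{proof}

\begin{lemma}
\label{unlocked}
The list $T\mathbf q$ is $k$-erasable.
\end{lemma}

\begin{proof}
Consider the list
\[ \mathbf q':=\big((p_z\oplus0)_z,\ (2E_w\oplus0)_w,\ (0\oplus Me_j)_j\big), \]
which has the same sum as $\mathbf q$. Merge all the $p_z$, and add the portion $(1-P_{XY}(w))E_w$ for each $w\in\mathcal X\times\mathcal Y$. The result is the indicator matrix of $\mathcal X\times\mathcal Y$, which has rank one. All remaining portions also have rank one. So $\mathbf q'\succeq\mathbf r$ for a fixed list $\mathbf r$ of nonnegative matrices of rank one.

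Let $L$ be a nonzero positive map into $\R^k$. Since $n>k$, there is a vector $u\neq0$ with $LT(0\oplus u)=0$. Each $T(0\oplus e_j)$ has positive entries, so $u$ has entries of both signs. By Lemma \ref{gadget}(c), the list $LT(0\oplus\mathbf t)$ can be processed into the vectors $(M+1)LT(0\oplus e_j)$. For each $w$, split off the portion $LT(0\oplus e_w)$ and merge it with $LT(2E_w\oplus(-e_w))$. This shows that
\[ LT\mathbf q\succeq LT\mathbf q'\succeq LT\mathbf r. \]
The members of $T\mathbf r$ are nonnegative and have rank one, as required.
\end{proof}

We now prove Theorem \ref{below}.

\begin{proof}
Lemma \ref{make} gives the conversion. Lemmas \ref{locked}, \ref{unlocked}, and \ref{tensor} show that $Q$ is $k$-bound.
\end{proof}

\begin{corollary}
\label{chain}
For every finite distribution $P_0$ with positive intrinsic information, there are finite distributions $P_1,P_2,\dots$ with bound secrecy such that $P_m\to P_{m+1}$ and $P_{m+1}\not\to P_m$ for all $m\geq0$.
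\end{corollary}

\begin{proof}
Apply Theorem \ref{below} to $P_m$, with $k\geq4$ at least the product of the sizes of Alice's and Bob's ranges. Then use Lemmas \ref{zerokey} and \ref{noconvert}.
\end{proof}

\section{A Family of Inconvertible Distributions}
\label{family}

So far we have separated distributions by the size of the output needed to keep their secrecy. We now show that size is far from the only obstruction.

\begin{theorem}
\label{poset}
Let $k\geq4$. There are $k$-bound distributions $Q_{\mathcal S}$, indexed by the nonempty sets $\mathcal S$ of positive integers, such that
\[ Q_{\mathcal S}\to Q_{\mathcal T}\iff\mathcal T\subseteq\mathcal S. \]
The distribution $Q_{\mathcal S}$ is finite if $\mathcal S$ is finite, and has countable ranges and finite entropy otherwise. After relabeling, the distributions $Q_{\{i\}}$ all have the same ranges.
\end{theorem}

In Section \ref{mainresult}, the obstruction for Eve was the function $v\mapsto\max_jv_j$. We replace it by a maximum of $n$ linear functions that satisfy one linear relation, and use this relation as a label for the distribution.

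Fix $n:=k+3$, and keep the map $R$ from Section \ref{mainresult}. For $0\leq\tau<1$, let $\alpha(\tau)\in\R^n$ be the unit vector in the direction
\[ (1,1,\tau,-1,-1,-\tau,0,\dots,0). \]
Given $\alpha=\alpha(\tau)$ with $\tau>0$, put
\[ A:=\mathrm{Id}-\alpha\alpha^T,\qquad\varphi(v):=\max_j(Av)_j. \]
Then $A$ is an orthogonal projection with kernel spanned by $\alpha$, and $A\one=\one$. The entries of $\alpha$ have absolute value at most $1/2$, so $A_{jj}>A_{lj}$ for all $l\neq j$.

The next lemma replaces Lemma \ref{gadget}. The step involving triangles is the classical argument for the indecomposability of a polytope \cite{Shephard63}. Below, $\|\cdot\|$ is the Euclidean norm.

\begin{lemma}
\label{exchange}
For every $\rho\geq1$ there are a number $K>0$ and a list $\mathbf u$ of $n+(n-1)\binom n2$ vectors in $\R^n$ with the following properties.
\begin{enumerate}
\item[(a)] The members of $R\mathbf u$ have positive entries, $\sum_zu_z=K\one$, and $\varphi(\mathbf u)=K\tr A-1$.
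\item[(b)] We have $\mathbf u\succeq(Ke_j+c_j)_{j\in[n]}$ whenever the vectors $c_1,\dots,c_n\in\R^n$ satisfy
\begin{equation}
\label{errors}
\sum_jc_j=0,\qquad\sum_j(Ac_j)_j=-1,\qquad\sum_j\|c_j\|^2\leq\rho^2.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For each pair $\{j,l\}$, consider the hyperplane $H_{jl}:=\{v:(Av)_j=(Av)_l\}$. Outside the positions $j$ and $l$, the vector $\alpha$ still has entries of both signs. So there is a vector $d\perp\alpha$ that vanishes at $j$ and $l$ and is positive elsewhere. For large $\kappa$, the vector $v=\kappa\one-d$ has positive entries and satisfies $Av=v$. The largest entry of $Av$ occurs exactly at $j$ and $l$. Positivity and this last property hold on a neighborhood of $v$ in $H_{jl}$. We choose a basis $B_{jl}$ of $H_{jl}$ in that neighborhood.

For $j<l$ and $v\in B_{jl}$, call the $n$-tuple of vectors with $v$ in position $j$, $-v$ in position $l$, and $0$ elsewhere an \textit{exchange}. We claim that the exchanges span the space
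\[ \mathcal E:=\Big\{(c_1,\dots,c_n):\sum_jc_j=0,\ \sum_j(Ac_j)_j=0\Big\}. \]
They belong to $\mathcal E$ by the definition of $H_{jl}$. Conversely, suppose $(f_1,\dots,f_n)$ is orthogonal to all exchanges. Then $f_j-f_l=\lambda_{jl}A(e_j-e_l)$ for some scalars $\lambda_{jl}=\lambda_{lj}$. For distinct $j,l,m$, adding three such equations shows that
\[ \lambda_{jl}(e_j-e_l)+\lambda_{lm}(e_l-e_m)+\lambda_{mj}(e_m-e_j) \]
lies in the kernel of $A$. It has at most three nonzero entries, while $\alpha$ has six, so it is zero. Hence all the $\lambda_{jl}$ equal one number $\lambda$, and $f_j=\lambda Ae_j+f$ for a fixed vector $f$. Such a tuple is orthogonal to $\mathcal E$, which proves the claim.

Fix one solution $(c_j^0)_j$ of (\ref{errors}), for instance $c_j^0=-\xi_j\xi$ for a unit vector $\xi$ orthogonal to $\one$ and $\alpha$. The solutions form a bounded set. By the claim, there is an $s>0$ such that every solution equals $(c_j^0)_j$ plus a combination of exchanges with coefficients in $[-s,s]$. Let $\mathbf u$ consist of the vectors $2sv$, for all pairs $\{j,l\}$ and all $v\in B_{jl}$, together with the $n$ vectors
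\[ u_j:=Ke_j+c_j^0-s\sum_{l\neq j}\sum_{v\in B_{jl}}v. \]
Take $K$ so large that $R(u_j)$ has positive entries and $\varphi(u_j)=(Au_j)_j$ for all $j$. The sum of the list is $K\one$. For $v\in B_{jl}$ we have $\varphi(2sv)=s(Av)_j+s(Av)_l$, so
\[ \varphi(\mathbf u)=\sum_j\big(A(Ke_j+c_j^0)\big)_j=K\tr A-1. \]
This proves (a). For (b), send $u_j$ to output $j$. If the exchange belonging to $v\in B_{jl}$ has coefficient $\mu$, send the portion $(s+\mu)v$ to output $j$ and the portion $(s-\mu)v$ to output $l$.
\end{proof}

For $i\geq1$, let $\tau_i:=1/(i+1)$, and write $\alpha^i$, $A_i$, and $\varphi_i$ for the objects belonging to $\tau_i$. Let $\Gamma_i$ be the set of unit vectors consisting of
\begin{itemize}
\item all $(e_a-e_b)/\sqrt2$ with $a\neq b$, and
\item all coordinate permutations of $\alpha(\tau)$ with $\tau\in\{0\}\cup\{\tau_{i'}:i'\neq i\}$.
\end{itemize}
This set is compact. It does not contain $\pm\alpha^i$, as one sees by comparing the absolute values of the entries. Therefore
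\[ \rho_i:=\max_{\gamma\in\Gamma_i}\|A_i\gamma\|^{-1} \]
is finite and at least $1$. Let $K_i$ and $\mathbf u^i$ be given by Lemma \ref{exchange} for $\alpha^i$ and $\rho_i$, and put
\[ \mathbf p^i:=R\mathbf u^i,\qquad\mathbf r^i:=(K_iR_j)_{j\in[n]}. \]
These two lists have the same sum.

\begin{lemma}
\label{lowrank}
We have $L\mathbf p^i\succeq L\mathbf r^i$ for every linear map $L$ of rank at most $k$. In particular, $\mathbf p^i$ is $k$-erasable.
\end{lemma}

\begin{proof}
The kernel of $LR$ has dimension at least $3$, so it contains a unit vector $\xi$ orthogonal to $\one$ and $\alpha^i$. The vectors $c_j=-\xi_j\xi$ satisfy (\ref{errors}) and $LR(c_j)=0$. Now apply Lemma \ref{exchange}(b).
\end{proof}

\begin{lemma}
\label{witness}
For every $i$ there is a sublinear function $\psi_i$ on the $n\times2$ matrices with the following properties.
\begin{enumerate}
\item[(a)] We have $\psi_i(W)\geq0$ for every nonnegative $W$ of rank at most one.
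\item[(b)] We have $\psi_i(\mathbf p^i)<0$.
\item[(c)] We have $\psi_i(L\mathbf p^{i'})\geq\psi_i(L\mathbf r^{i'})$ for every $i'\neq i$ and every linear map $L$ on the $n\times2$ matrices.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi$ be a linear left inverse of $R$, and let $\ell_1,\dots,\ell_n$ be linear functionals whose common kernel is the image of $R$. For $\eta,\Lambda>0$, define
\[ \psi_i(W):=\varphi_i(\pi W)-\sum_j(A_i)_{jj}(\pi W)_j+\eta|W|+\Lambda\sum_m\max\{\ell_m(W),-\ell_m(W)\}. \]
Recall that $|W|$ is a linear function of $W$. By Lemma \ref{exchange}(a), we have $\psi_i(\mathbf p^i)=-1+\eta|R(K_i\one)|$ for every $\Lambda$. We fix $\eta$ small enough that (b) holds.

Consider the compact set of nonnegative matrices of rank one with $|W|=1$. By Lemma \ref{rigid}, its elements in the image of $R$ are positive multiples of the $R_j$. At these points the first three terms of $\psi_i$ add up to $\eta>0$. Thus, on the compact subset where those terms have a nonpositive sum, the sum multiplying $\Lambda$ is bounded away from $0$. Choosing $\Lambda$ large gives (a).

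We prove (c) term by term. The linear terms agree because the lists have the same sum. For the last term, apply Lemma \ref{lowrank} and (\ref{mono}) to each map $\ell_mL$. It remains to treat the first term. Put $D:=\pi LR$, and choose $\sigma(j)$ so that
\[ \varphi_i(De_j)=(A_iDe_j)_{\sigma(j)}. \]
If $\sigma(a)=\sigma(b)$ for some $a\neq b$, let $\gamma:=(e_a-e_b)/\sqrt2$. Otherwise $\sigma$ is a permutation, and we let $\gamma_j:=\alpha^i_{\sigma(j)}$. In both cases
\[ \gamma\in\Gamma_{i'},\qquad\sum_j\gamma_j=0,\qquad A_i\sum_j\gamma_je_{\sigma(j)}=0. \]
Let $\xi:=-A_{i'}\gamma/\|A_{i'}\gamma\|^2$. The vectors $c_j=\gamma_j\xi$ satisfy (\ref{errors}) for $A_{i'}$ and $\rho_{i'}$. By Lemma \ref{exchange}(b) and (\ref{mono}),
\begin{align*}
\varphi_i(D\mathbf u^{i'})&\geq\sum_j\big(A_iD(K_{i'}e_j+\gamma_j\xi)\big)_{\sigma(j)}\\
&=\sum_j\varphi_i(K_{i'}De_j)+\Big\langle A_i\sum_j\gamma_je_{\sigma(j)},\,D\xi\Big\rangle\\
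&=\sum_j\varphi_i(K_{i'}De_j).
\end{align*}
This is the required inequality for the first term.
\end{proof}

We define $Q_{\mathcal S}$ as follows. A flag $i\in\mathcal S$ is drawn with probability proportional to $2^{-i}$ and given to all three parties. They then receive a sample from the distribution with slices proportional to $\mathbf p^i$. We now prove Theorem \ref{poset}.

\begin{proof}
The claims about ranges and entropy are immediate. By (\ref{mono}) and parts (a) and (b) of Lemma \ref{witness}, no $\mathbf p^i$ is separable. The flag is a function of $X$ and also of $Y$, so conditioning on it cannot increase $I(X:Y|\overline Z)$. Hence $Q_{\mathcal S}$ has positive intrinsic information. Eve knows the flags of all copies, and given these flags Lemmas \ref{lowrank} and \ref{tensor} apply. So $Q_{\mathcal S}$ is $k$-bound.

If $\mathcal T\subseteq\mathcal S$, Alice and Bob obtain $Q_{\mathcal T}$ by taking one copy and accepting when its flag lies in $\mathcal T$.

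Conversely, suppose that $Q_{\mathcal S}\to Q_{\mathcal T}$ and that $i\in\mathcal T\setminus\mathcal S$. Let $\Psi$ be the sublinear function that applies $\psi_i$ to the $n\times2$ block of a slice in which both Alice and Bob have the flag $i$. On the normalized slices of $Q_{\mathcal T}$, it has total value $-\epsilon$ for some $\epsilon>0$, by Lemma \ref{witness}(b). By (\ref{mono}), the value stays at most $-\epsilon$ when Eve's variable is processed.

Now consider a protocol on $N$ copies of $Q_{\mathcal S}$. Fix a transcript and the flags $i_1,\dots,i_N\in\mathcal S$. By (\ref{rect}), the relevant blocks of the output slices form the list $L(\mathbf p^{i_1}\otimes\dots\otimes\mathbf p^{i_N})$, where $L(W)=FWG^T$ for some nonnegative matrices $F$ and $G$. We replace one factor at a time, as in Lemma \ref{tensor}, using Lemma \ref{witness}(c) with the members of the other factors fixed. This gives
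\[ \psi_i\big(L(\mathbf p^{i_1}\otimes\dots\otimes\mathbf p^{i_N})\big)\geq\psi_i\big(L(\mathbf r^{i_1}\otimes\dots\otimes\mathbf r^{i_N})\big)\geq0, \]
where the last step is Lemma \ref{witness}(a). Summing over all flags and all accepted transcripts shows that $\Psi$ has nonnegative total value on the output, conditioned on acceptance.

Finally, $\psi_i$ is Lipschitz for the entrywise $\ell_1$ norm, with some constant $\beta$. Two distributions at trace distance $\delta$ therefore have total values of $\Psi$ that differ by at most $2\beta\delta$. So every protocol has error at least $\epsilon/(2\beta)$, contradicting $Q_{\mathcal S}\to Q_{\mathcal T}$.
\end{proof}

\begin{corollary}
Every finite partial order is realized by convertibility among finite distributions with bound secrecy. Every countable partial order is realized among distributions with bound secrecy, countable ranges, and finite entropy.
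\end{corollary}

\begin{proof}
Label the elements by positive integers, and assign to $a$ the distribution $Q_{\mathcal S}$ whose index set consists of the elements below or equal to $a$. These distributions have bound secrecy by Lemma \ref{zerokey}.
\end{proof}

\section{Conclusion}

In this paper, we have shown that the binarization approach to bound secrecy can be carried out. There are explicit finite distributions with positive intrinsic information for which Eve can make the outputs exactly independent after any protocol of bounded width, on any number of copies. We have also shown that such distributions lie below every finite secret correlation, and that convertibility among them contains every finite partial order. Bound secrecy therefore comes in infinitely many inequivalent forms, and among finite distributions it has no weakest one.

Two questions from \cite{KTV23} are not answered by our methods. The first concerns binarizing only one party. We do not know whether there is a distribution with positive intrinsic information that loses it under every binarization of $Y^N$, with abort allowed, while Alice keeps all of $X^N$. Such protocols have unbounded width, so Lemma \ref{tensor} does not apply. The second is whether the family of Renner and Wolf \cite{RW03} itself contains a distribution with bound secrecy. Theorem \ref{below} shows that one can be made from each member with positive intrinsic information, but it does not determine the secret-key rate of that member.

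\end{document}
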